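# GUMBEL LIMITS FOR THE CONDITIONAL MARGINAL TEST IN QUANTILE REGRESSION: SHARP DIMENSION RANGES WITHOUT DENSITY ESTIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** The conditional maximum-score test asks whether any of $d_n$ markers affects the $\tau$-th quantile of a response, given a fixed number of protected covariates. Its Gumbel null limit is known when $\log d_n=o\{n^{1/4}/(\log n)^{3/4}\}$, with density weights used to handle heteroscedasticity. We assume sub-Gaussian covariates, weak partial correlations, and error densities that are bounded above and, near the quantile, bounded below. We prove that the limit holds when $\log d_n=o(n^{1/3})$, and when $\log d_n=o(n^{1/2})$ at the median. Density weights are not needed. A closed-form correction of the statistic extends these ranges to $o(n^{1/2})$ and $o(n^{2/3})$ if the markers are sub-Gaussian conditionally on the protected covariates. Without this conditional assumption, the extended ranges lose a factor $\log n$. An example with bounded, uncorrelated markers shows that each of the four ranges is sharp for its statistic.

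*Key words and phrases:* Conditional marginal regression, Exponential tilting, Extreme value distribution, Heteroscedasticity, Maximal score statistic.

## 1. Introduction

Genetic association studies often ask whether any marker in a large set is related to a phenotype after adjustment for a few clinical variables. When the patients at risk lie in one tail of the phenotype distribution, quantile regression is a natural framework. The number of markers $d_n$ may far exceed the sample size $n$, so it matters how large $d_n$ can be before an analytic critical value fails.

Tang et al. (2022) proposed the maximum of $d_n$ squared conditional marginal rank scores. Their Theorem 1 gives a Gumbel null limit when $\log d_n=o\{n^{1/4}/(\log n)^{3/4}\}$. It assumes a partial correlation matrix with bounded spectrum, differentiable error densities, and a sparse linear model at neighboring quantile levels, from which density weights are estimated. Their unweighted statistic performed well in heteroscedastic simulations, but its limit was proved only under homoscedasticity. Zhao et al. (2025) combined the statistic with a sum-type test, in the same dimension range, for Gaussian covariates independent of the errors.

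Wider ranges are known in related problems without an estimated quantile. Chernozhukov et al. (2026) obtained a sharp Gaussian approximation over rectangles for sums of independent bounded vectors, whose error vanishes when $\log d_n=o(n^{1/3})$. For the largest sample correlation of a matrix with independent entries, Shao and Zhou (2014) reached $o(n^{1/2})$ with a skewness correction. In genetics, Dey et al. (2017) used cumulant generating functions to calibrate individual score tests for binary traits. These results do not control the residual signs of a fitted quantile regression, about $n^{1/2}$ of which differ from the signs of the errors.

In this paper, we study the statistic of Tang et al. (2022) and a cumulant-corrected version of it. Under the tail, correlation and density conditions of Section 2.3, the Gumbel limit holds in the following ranges of $\log d_n$.

| | $\tau\ne1/2$ | $\tau=1/2$ |
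|---|---|---|
| Original statistic | $o(n^{1/3})$ | $o(n^{1/2})$ |
| Corrected statistic | $o(n^{1/2})$ | $o(n^{2/3})$ |

The second row assumes conditionally sub-Gaussian markers, and otherwise loses a factor $\log n$. No $o$ in the table can be replaced by $O$. The results cover the unweighted statistics under heteroscedasticity, require no continuity of the error density, and allow the largest eigenvalue to grow as a power of $d_n$.

Section 2 defines the statistics and states the results, and Section 3 discusses their scope. The proofs are in the Supplementary Materials that follow.

## 2. Conditional maximum-score tests

### 2.1 Model settings

Let $(Y_i,Z_i,X_i)$, $i=1,\dots,n$, be independent copies of $(Y,Z,X)\in\mathbb R\times\mathbb R^q\times\mathbb R^{d}$, whose law may depend on $n$. Here $d=d_n\to\infty$, and $\tau\in(0,1)$ is fixed. We consider
$$Q_\tau(Y\mid Z,X)=Z^\top\alpha_0+X^\top\beta_0,\qquad H_0:\ \beta_0=0 .$$
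Put $\varepsilon=Y-Q_\tau(Y\mid Z,X)$, $\psi_\tau(t)=\tau-I(t<0)$ and $\rho_\tau(t)=t\psi_\tau(t)$. Throughout,
$$L=\log d,\qquad u=(2L)^{1/2},\qquad \theta=u/\sqrt n,\qquad \nu=\begin{cases}2,&\tau\neq1/2,\\3,&\tau=1/2.\end{cases}$$

### 2.2 Test statistics

First, let $\widehat\alpha$ be any minimizer of $\sum_i\rho_\tau(Y_i-Z_i^\top\alpha)$. Define the standardized signs
$$s_i=\frac{\psi_\tau(\varepsilon_i)}{\sqrt{\tau(1-\tau)}},\qquad \widehat s_i=\frac{\psi_\tau(Y_i-Z_i^\top\widehat\alpha)}{\sqrt{\tau(1-\tau)}} .$$

Second, choose a nonrandom weight function $w$ and put $V_i=w(Z_i,X_i)Z_i$. Let $\widehat U_{1j},\dots,\widehat U_{nj}$ be the least squares residuals of $X_{ij}$ on $V_i$, rescaled so that $\sum_i\widehat U_{ij}^2=n$. The maximum-score statistic is
$$T_n=\max_{j\le d}S_j^2,\qquad S_j=n^{-1/2}\sum_{i=1}^n\widehat U_{ij}\widehat s_i .$$
If $w$ is the conditional density of $\varepsilon$ at zero, this is $T_{n,1}(\tau)$ in (2.5) of Tang et al. (2022). If $w\equiv1$, it is their $T_{n,2}(\tau)$.

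Finally, the cumulant generating function of $s_i$ is the known function
$$K(t)=\log\Big\{(1-\tau)e^{t\sqrt{\tau/(1-\tau)}}+\tau e^{-t\sqrt{(1-\tau)/\tau}}\Big\}.$$
For $v\in\mathbb R^n$ put $\ell(v,\widehat s)=\sum_i\{\theta v_i\widehat s_i-K(\theta v_i)\}$. This has the form of a log-likelihood ratio for the signs against a logistic alternative. The corrected statistic is
$$T_n^c=2\max_{j\le d}\max_{\pm}\ \ell(\pm\widehat U_{\cdot j},\widehat s)=\max_{j,\pm}\Big\{\pm2uS_j-2\sum_{i=1}^nK(\pm\theta\widehat U_{ij})\Big\}. \tag{2.1}$$
It requires no tuning parameter, resampling or further optimization.

### 2.3 Asymptotic properties under the null

Let $U_j$ be the residual of the $L^2$ projection of $X_j$ on $V=w(Z,X)Z$, assumed nonzero and rescaled so that $EU_j^2=1$. Let $R=(r_{jl})=E(UU^\top)$. This is the population correlation matrix of the scores. We use the following conditions, where $C_0$ does not depend on $n$ or $j$.

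**B1.** The dimension $q$ is fixed, $C_0^{-1}\le w\le C_0$, and $\lambda_{\min}(EZZ^\top)\ge C_0^{-1}$. Also $E\exp(|Z|^2/C_0)\le C_0$ and $E\exp(U_j^2/C_0)\le C_0$.

**B2.** There are constants $r_0\in(0,1)$ and $0\le\kappa<(1-r_0)/(1+r_0)$ such that $\max_{j\ne l}|r_{jl}|\le r_0$ and $\lambda_{\max}(R)\le C_0d^\kappa$.

**B3.** Given $(Z,X)$, the error has a density that is at most $C_0$ everywhere and at least $C_0^{-1}$ on $[-C_0^{-1},C_0^{-1}]$.

**B4.** Either (i) $L\log n=o(n^{1-1/\nu})$, or (ii) $L=o(n^{1-1/\nu})$ and $E\{\exp(U_j^2/C_0)\mid Z\}\le C_0$.

Condition B1 states regularity of $Z$ that is left implicit in A1–A4 of Tang et al. (2022). Given this regularity, the bound on $U_j$ follows from their A1(iii) whenever the residual retains a fixed fraction of the variance of $X_j$. Condition B2 weakens their A2, which requires $\kappa=0$ and a lower eigenvalue bound. The exponent $(1-r_0)/(1+r_0)$ is familiar from the argument of Berman (1964). Condition B3 follows from their A3, and their A4 has no counterpart here. The conditional bound in B4(ii) holds for bounded $U_j$, and for jointly normal covariates with an intercept when $w\equiv1$.

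Write $\lambda(x)=\pi^{-1/2}e^{-x/2}$.

**Theorem 1.** *Suppose that $H_0$ and B1–B3 hold, and let $x\in\mathbb R$.*

*(a) Under B4,*
$$P(T_n^c-2\log d_n+\log\log d_n\le x)\to\exp\{-\lambda(x)\}.$$

*(b) If $\log d_n=o(n^{1/3})$, or if $\tau=1/2$ and $\log d_n=o(n^{1/2})$, then*
$$P(T_n-2\log d_n+\log\log d_n\le x)\to\exp\{-\lambda(x)\}.$$

The proof has two main steps. For the true signs, we compute joint tail probabilities by exponential tilting, in the manner of Bahadur and Rao (1960). Bessel's inequality shows that, for almost all sets of markers, the interactions are of order at most $n\theta^{2\nu}+1/L$.

For the estimated signs and large $d$, we condition on a fine discretization of $(\varepsilon_i,Z_i)$. This fixes nearly all residual signs, while almost all markers keep a conditional mean close to zero. Replacing one sign then changes smooth functionals of the scores by order $\theta^2$ in expectation. At the median, the replacement also preserves second moments to leading order, so the cost is of order $\theta^3$. Only $O_p(\sqrt n)$ signs must be replaced, and both steps lead to the condition $\sqrt n\,\theta^\nu\to0$.

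By Theorem 1(a), rejecting when $T_n^c>2L-\log L-\log\pi-2\log\log\{1/(1-\gamma)\}$ gives asymptotic level $\gamma$. Since $w$ need not be related to the error density, the choice $w\equiv1$ gives the following.

**Corollary 1.** *Suppose that $Z$ contains an intercept, B1 holds with $w\equiv1$, B2 holds for the partial correlation matrix of $X$ given $Z$, and B3 holds. Under $H_0$, the statistic $T_{n,2}(\tau)$ has the Gumbel limit in the ranges of Theorem 1(b), whether or not the errors are homoscedastic.*

### 2.4 Sharpness of the dimension ranges

Let $Z\equiv1$ and $w\equiv1$. Let $Y\sim N(-\Phi^{-1}(\tau),1)$ be independent of $X$, and let $\widehat\alpha$ be the $\lceil n\tau\rceil$-th order statistic. Take
$$X_j=AB_j,\qquad P(A=0)=P(A=1)=\tfrac12,\qquad P(B_j=2)=1-P(B_j=-1)=\tfrac13, \tag{2.2}$$
with $A,B_1,\dots,B_d$ independent. Then $U_j=X_j$ is bounded, $R=I_d$, and $H_0$ and B1–B3 hold.

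**Theorem 2.** *Consider model (2.2).*

*(a) If $L/n^{(\nu-1)/(\nu+1)}$ has a limit in $(0,\infty)$, then $P(T_n-2L+\log L\le x)\to\exp\{-\vartheta\lambda(x)\}$, where $\vartheta>1$ if $\tau\ne1/2$ and $0<\vartheta<1$ if $\tau=1/2$.*

*(b) If $L/n^{1-1/\nu}$ has a limit in $(0,\infty)$, then no deterministic centering and scaling of $T_n^c$ gives a Gumbel limit.*

The failure in (a) is a deterministic shift, which the correction removes. The failure in (b) is a random shift caused by the common factor $A$, which is invisible in $R$.

### 2.5 Behavior under alternatives

The correction does not change the first-order rejection threshold.

**Proposition 1.** *Under B1 and B4, and for any law of $Y$ given the covariates, $T_n^c=2uT_n^{1/2}-u^2+o_p(L)$. Hence the corrected test is consistent whenever $P\{T_n\ge(2+\epsilon)L\}\to1$ for some $\epsilon>0$.*

## 3. Discussion

Density weights protect each score against the first-order effect of estimating $\alpha_0$. Under B2, this effect is appreciable for only a negligible fraction of the markers. This accounts for the robustness observed numerically by Tang et al. (2022). We do not analyze estimated weights, and B2 refers to the weight function actually used.

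Theorem 2 concerns $T_n$ and $T_n^c$. It does not rule out other statistics or resampling calibrations in higher dimensions. We do not claim that the exponent in B2 is optimal, and we have not studied finite-sample performance.

## Supplementary Materials

### S1. Notation and auxiliary lemmas

Constants $c,C>0$ may depend on $\tau$, $q$, the constants in B1–B4, and auxiliary quantities that are held fixed. Put $y=y(x)=L-\frac12\log L+x/2$, so that
$$\frac{2d\,e^{-y}}{\sqrt{2\pi}\,u}=\lambda(x). \tag{S.1}$$
Condition B4 implies $\sqrt n\,\theta^\nu\to0$ and $u^3/n\to0$.

The sign $s$ is independent of $(Z,X)$, with mean zero and variance one. This pivotal property also underlies the inference of Chernozhukov et al. (2009). Because $s$ takes two values, at both of them
$$e^{ts-K(t)}=1+sK'(t). \tag{S.2}$$
The function $K$ is nonnegative, and $|K'(t)|\le C\min(1,|t|)$. Moreover, $K^{(\nu+1)}(0)\ne0$, and at the median $K=\log\cosh$. With $\Delta(t)=K(t)-t^2/2$ and $h(t)=\min(|t|,|t|^\nu)$,
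$$|\Delta'(t)|\le Ch(t),\quad |\Delta(t)|\le C|t|h(t),\quad |\Delta(t+t')-\Delta(t)|\le C|t'|\{h(t)+|t'|\}. \tag{S.3}$$

We repeatedly use Bessel's inequality in the form
$$\sum_{j\le d}\{E(U_jg)\}^2\le\lambda_{\max}(R)\,Eg^2 . \tag{S.4}$$
Indeed, $v=E(Ug)$ satisfies $|v|^2=E(g\,v^\top U)\le\{\lambda_{\max}(R)Eg^2\}^{1/2}|v|$.

The first lemma is a local limit theorem of the type of Stone (1965).

**Lemma S.1.** *Let $k$ be fixed, $u\to\infty$ and $\theta=u/\sqrt n\to0$. Let $W=\sum_{i\le n}\zeta_i$ be a sum of independent vectors in $\mathbb R^k$ with*
$$\sum_iE|\zeta_i|^3\le Cn\theta^3,\qquad u^{-2}\mathrm{cov}(W)\to I_k,\qquad u^{-1}(EW-y\mathbf 1)\to\mu .$$
*If each $g_a(t)$ is $e^{-t}I(t>0)$ or $e^tI(t\le0)$, then*
$$u^kE\prod_{a\le k}g_a(W_a-y)\to(2\pi)^{-k/2}e^{-|\mu|^2/2}.$$

*Proof.* Lyapunov's theorem gives $(W-y\mathbf 1)/u\Rightarrow N(\mu,I_k)$. By symmetrization,
$$|Ee^{\mathrm it^\top\zeta_i}|^2\le1-t^\top\mathrm{cov}(\zeta_i)t+C|t|^3E|\zeta_i|^3 .$$
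Hence $|Ee^{\mathrm it^\top W}|\le e^{-u^2|t|^2/4}$ on any fixed compact set, for large $n$. Let $g$ be continuous and integrable, with compactly supported Fourier transform. Fourier inversion, the substitution $t\mapsto t/u$ and dominated convergence give
$$u^kEg(W-y\mathbf 1)\to(2\pi)^{-k/2}e^{-|\mu|^2/2}\int g .$$

Each $g_a$ lies between two such functions $g_a^-\le g_a^+$ on $\mathbb R$, with $\int(g_a^+-g_a^-)$ arbitrarily small (Graham and Vaaler, 1981). The product $\prod g_a$ then lies between $\prod g_a^+-\sum_a(g_a^+-g_a^-)\prod_{a'\ne a}g_{a'}^+$ and $\prod g_a^+$. Since $\int g_a=1$, the claim follows. ∎

The next lemma prepares a Lindeberg replacement with a smooth maximum, a device used by Chernozhukov et al. (2013). Put
$$\overline m_b(z)=b^{-1}\log\sum_ae^{bz_a},\qquad \underline m_b=2\overline m_{2b}-\overline m_b .$$
Since $\sum e^{2bz_a}\le e^{b\max z_a}\sum e^{bz_a}$, we have $\underline m_b(z)\le\max_az_a\le\overline m_b(z)$.

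**Lemma S.2.** *Fix $b>0$ and a bounded function $\phi$ with three bounded derivatives. Let $F=\phi(\overline m_b-y)$ or $F=\phi(\underline m_b-y)$. The absolute values of all first and second partial derivatives of $F$ sum to at most $C$. Suppose that every coordinate of a random vector $\xi$ has sub-Gaussian norm at most $\epsilon\le1$. Then, for $p=1,2,3$, the Taylor expansion of $F(z+\xi)$ about $z$ of degree $p-1$ has expected absolute remainder at most $C\epsilon^p$. The constant does not depend on $z$ or the dimension.*

*Proof.* Let $\pi^\beta_a(z)=e^{\beta z_a}/\sum_{a'}e^{\beta z_{a'}}$. The gradient of $\overline m_\beta$ is $\pi^\beta$, and its Hessian is $\beta\{\mathrm{diag}(\pi^\beta)-\pi^\beta\pi^{\beta\top}\}$. This gives the first claim.

The $p$-th derivative of $\overline m_\beta$ in direction $\xi$ is $\beta^{p-1}$ times the $p$-th cumulant of $(\xi_a)$ under $\pi^\beta$. By the chain rule and Jensen's inequality, the corresponding derivative of $F$ is at most $C\sum_{\beta\in\{b,2b\}}\sum_a\pi_a^\beta|\xi_a|^p$ in absolute value. For $0\le t\le1$, Jensen's inequality also gives
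$$\pi^\beta_a(z+t\xi)\le\pi^\beta_a(z)\exp\Big[\beta t\Big\{\xi_a-\sum_{a'}\pi^\beta_{a'}(z)\xi_{a'}\Big\}\Big].$$
The variable in braces has sub-Gaussian norm at most $2\epsilon$. The Cauchy–Schwarz inequality completes the proof. ∎

Let $\widehat\delta=\widehat\alpha-\alpha_0$, $\Lambda(\delta)=\sum_i\{\rho_\tau(\varepsilon_i-Z_i^\top\delta)-\rho_\tau(\varepsilon_i)\}$, and $t_n=n^{-9/10}$.

**Lemma S.3.** *Under $H_0$, B1 and B3, $\widehat\delta=O_p(n^{-1/2})$. Moreover, with probability tending to one,*

*(i) $\Lambda(\delta)\ge\Lambda(\widehat\delta)+ct_n$ whenever $|\delta-\widehat\delta|\ge2t_n$;*

*(ii) at most $n^{1/8}$ indices satisfy $|\varepsilon_i-Z_i^\top\widehat\delta|\le6t_n\log n$.*

*Proof.* We use the relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Theorem 5.1). For a class of sets of fixed VC dimension, with probability tending to one, every set $D$ in the class contains between $nP(D)/2-C\log n$ and $2nP(D)+C\log n$ observations. This applies to Boolean combinations of a bounded number of half-spaces in $(\varepsilon,Z)$. By B1 and the Paley–Zygmund inequality, there is $c_0>0$ with $P(|Z^\top v|\ge c_0)\ge c_0$ for all unit vectors $v$.

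The identity of Knight (1998) reads
$$\Lambda(\delta)=-\delta^\top\sum_iZ_i\psi_\tau(\varepsilon_i)+\sum_i\int_0^{Z_i^\top\delta}\{I(\varepsilon_i\le t)-I(\varepsilon_i\le0)\}\,dt .$$
Each integral is nonnegative. Take $\delta=bv$ with $b=M/\sqrt n$. The integral is at least $c_0b/2$ on the set $\{|Z^\top v|\ge c_0,\ 0<\varepsilon\,\mathrm{sign}(Z^\top v)<c_0b/2\}$, which has probability at least $cb$. Thus $\Lambda\ge cM^2-M\,O_p(1)$ on the sphere of radius $b$, where neither $c$ nor the $O_p(1)$ term depends on $M$. Convexity gives the rate.

For (i), minimality of $\widehat\delta$ gives
$$\begin{aligned}\Lambda(\widehat\delta+2t_nv)-\Lambda(\widehat\delta)&\ge\Lambda(\widehat\delta+2t_nv)-2\Lambda(\widehat\delta+t_nv)+\Lambda(\widehat\delta)\\&=\sum_i\big\{t_n|Z_i^\top v|-|\varepsilon_i-Z_i^\top(\widehat\delta+t_nv)|\big\}_+ .\end{aligned}$$
Every set $\{|Z^\top v|\ge c_0,\ |\varepsilon-Z^\top\delta'|\le c_0t_n/2\}$ with $|\delta'|\le n^{-1/3}$ has probability at least $ct_n$. With probability tending to one, all of them therefore contain an observation. The sum is then at least $c_0t_n/2$ for every $v$, and convexity gives (i).

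For (ii), every slab $\{|\varepsilon-Z^\top\delta|\le6t_n\log n\}$ has probability at most $Ct_n\log n$, and $nt_n\log n=o(n^{1/8})$. ∎

### S2. The limit with the true signs

A signed index $a=(j,\pm)$ has $U_a=\pm U_j$, and we write $r_{aa'}=EU_aU_{a'}$. Put
$$\xi_{ia}=\theta U_{ia}s_i-K(\theta U_{ia}),\qquad \ell_a=\sum_i\xi_{ia}.$$
We omit $i$ for a generic observation. Note that $|\xi_a|\le C\theta|U_a|$ and $e^{\xi_a}\le C$.

**Lemma S.4.** *Assume B1–B4. Let $J\subset\{1,\dots,d\}$ be nonrandom with $|J|/d\to1$, and let $a$ range over $J\times\{+,-\}$. Then $M_J=\max_a\ell_a$ satisfies $P(M_J\le y)\to e^{-\lambda(x)}$, and $\sum_ae^{2(\ell_a-M_J)}=O_p(1)$.*

*Proof. Step 1: regular sets.* Call a set $A$ of signed indices regular if $|r_{aa'}|\le1/L$ for distinct $a,a'\in A$, and
$$n\Big|E\Big\{\prod_{a\in A'}K'(\theta U_a)-\prod_{a\in A'}\Delta'(\theta U_a)\Big\}\Big|\le\frac1L\quad\text{for all }A'\subset A\text{ with }|A'|\ge2 .$$
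Subsets of regular sets are regular, as are all sets with at most one element.

Since $K'(t)-\Delta'(t)=t$, the difference of products telescopes into terms $\theta U_ag$. Here $g$ is determined by the other indices, and $Eg^2\le C\theta^2$. With those indices fixed, (S.4) shows that $n|E\theta U_ag|>c/L$ for at most $CL^4d^\kappa$ choices of $a$. Likewise, each $a$ has at most $CL^2d^\kappa$ neighbors, meaning indices $a'$ with $|r_{aa'}|>1/L$. Hence, for fixed $k$,
$$\#\{\text{irregular sets of size }k\}\le d^{k-1+\kappa+o(1)}. \tag{S.5}$$

*Step 2: joint tails of regular sets.* Let $A$ be regular with fixed size $k$. By (S.2),
$$z_A:=E\prod_{a\in A}e^{\xi_a}=1+\sum_{A'\subset A,\,|A'|\ge2}E(s^{|A'|})\,E\prod_{a\in A'}K'(\theta U_a).$$
Regularity and (S.3) give $n|z_A-1|\le C(1/L+n\theta^{2\nu})\to0$.

Let $Q$ make the observations independent, each with density $\prod_{a\in A}e^{\xi_a}/z_A$ relative to its original law. Then $E_Q|\xi_a|^3\le C\theta^3$ and $E_Q\xi_a\xi_{a'}=\theta^2r_{aa'}+O(\theta^3)$.

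To find the mean, put $\chi_a=\xi_ae^{\xi_a}-e^{\xi_a}+1$. For each value of $s$, the product $\chi_a\prod_{a'\ne a}e^{\xi_{a'}}$ is a bounded smooth function of $(\theta U_{a'})_{a'\in A}$. Its Taylor expansion begins with $\theta^2U_a^2s^2/2$. At the median it is a function of the symmetric vector $(\theta U_{a'}s)_{a'\in A}$, so its cubic terms have mean zero. Therefore
$$z_AE_Q\xi_a=z_A-z_{A\setminus\{a\}}+\theta^2/2+O(\theta^{\nu+1}). \tag{S.6}$$
As $n\theta^{\nu+1}=u\sqrt n\,\theta^\nu=o(u)$, we obtain $E_Q\ell_a=y+o(u)$. Lemma S.1 and (S.1) now give, uniformly over regular $A$,
$$P(\ell_a>y,\ a\in A)=z_A^ne^{-ky}E_Q\prod_{a\in A}e^{-(\ell_a-y)}I(\ell_a>y)\sim\{\lambda(x)/(2d)\}^k .$$
Let $\mathcal N=\{a:\ell_a>y\}$, and let $N_k$ count its regular subsets of size $k$. By (S.5), $EN_k\to\lambda(x)^k/k!$.

*Step 3: irregular extensions.* Let $D_k$ count the pairs $(A,v)$ such that $A$ is regular of size $k$, $v\notin A$, and $A\cup\{v\}$ is an irregular subset of $\mathcal N$. We show that $ED_k\to0$.

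For coefficients $c_a\in[0,1]$ on $A\cup\{v\}$, Taylor expansion gives
$$Ee^{\sum c_a\xi_a}=1+\frac{\theta^2}2\Big(\sum c_ac_{a'}r_{aa'}-\sum c_a\Big)+O(\theta^3).$$
Markov's inequality therefore yields
$$P(A\cup\{v\}\subset\mathcal N)\le d^{-2\sum c_a+\sum c_ac_{a'}r_{aa'}+o(1)}.$$
Let $p$ be the number of neighbors of $v$ in $A$. If $p=0$, take all $c_a=1$. By (S.5), these pairs contribute at most $d^{k+\kappa-(k+1)+o(1)}\to0$.

For $p\ge1$ there are at most $d^{1+p\kappa+k-p+o(1)}$ pairs. Take $c_a=1/(1+r_0)$ on $v$ and its neighbors, and $c_a=1$ elsewhere. Each probability is then at most $d^{-(k-p)-\gamma_p+o(1)}$, where
$$\gamma_p=\frac{p+1+2r_0}{(1+r_0)^2}=1+p\,\frac{1-r_0}{1+r_0}+\frac{(p-1)r_0^2}{(1+r_0)^2}>1+p\kappa .$$
Thus $ED_k\to0$.

*Step 4: inclusion–exclusion.* If $\mathcal N$ is nonempty, choose $v\in\mathcal N$. Pair each regular $A\subset\mathcal N\setminus\{v\}$ of size less than $m$ with $A\cup\{v\}$, provided the latter is regular. Paired sets cancel in the alternating sum, so
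$$\Big|I(\mathcal N=\emptyset)-\sum_{k=0}^m(-1)^kN_k\Big|\le N_m+\sum_{k<m}D_k .$$
This also holds when $\mathcal N$ is empty. Take expectations, let $n\to\infty$, and then let $m\to\infty$. This proves the limit.

Finally, tilting with $A=\{a\}$ and Lemma S.1 give
$$E\{e^{2(\ell_a-y)}I(\ell_a\le y)\}=e^{-y}E_Q\{e^{\ell_a-y}I(\ell_a\le y)\}=O(1/d)$$
for each fixed $x$. Since $M_J-y$ is tight, the last claim follows. ∎

### S3. The effect of projection and rescaling

Define
$$e_j=\Big|\frac1n\sum_iV_iU_{ij}\Big|+\Big|\frac1n\sum_iU_{ij}^2-1\Big|,\qquad H_j^2=\sum_ih^2(\theta U_{ij}).$$
We have $h^2(\theta U_j)/\theta^2\le\min(U_j^2,\theta^{2\nu-2}U_j^{2\nu})$, and hence $E\exp\{ch^2(\theta U_j)/\theta^2\}\le1+C\theta^{2\nu-2}$. The inequalities of Bernstein and Markov give
$$P(e_j>t)\le Ce^{-cnt^2}\ \ (0<t\le1),\qquad P(H_j^2>t)\le\exp\{-(ct-Cn\theta^{2\nu})/\theta^2\}. \tag{S.7}$$

Let $\Omega$ be the event that $\max_je_j\le C\theta$, $\sum_i|Z_i|^2\le Cn$ and $\lambda_{\min}(n^{-1}\sum_iV_iV_i^\top)\ge c$. It depends only on the covariates, and $P(\Omega)\to1$. On $\Omega$ we can write $\widehat U_{ij}=(U_{ij}-V_i^\top\widehat\gamma_j)/\widehat\sigma_j$, where
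$$|\widehat\gamma_j|\le Ce_j,\qquad \widehat\sigma_j^2=n^{-1}\sum_iU_{ij}^2+O(e_j^2),\qquad \theta|\widehat U_{\cdot j}-U_{\cdot j}|\le Cue_j .$$
By (S.3) and the Cauchy–Schwarz inequality,
$$\Big|\sum_i\Delta(\pm\theta U_{ij})\Big|\le CuH_j,\qquad \Big|\sum_i\{\Delta(\pm\theta\widehat U_{ij})-\Delta(\pm\theta U_{ij})\}\Big|\le Cue_j(H_j+ue_j). \tag{S.8}$$
We also have the exact identity
$$\ell(\pm\widehat U_{\cdot j},\widehat s)=\pm uS_j-L-\sum_i\Delta(\pm\theta\widehat U_{ij}). \tag{S.9}$$

Suppose in addition that $|\sum_iV_i\widehat s_i|\le M\sqrt n$, $ue_j\le1$ and $H_j\le C$. Then $\theta\sum_iU_{ij}\widehat s_i=u\widehat\sigma_jS_j+O(ue_j)$, and so
$$\ell(\pm U_{\cdot j},\widehat s)-\ell(\pm\widehat U_{\cdot j},\widehat s)=(\widehat\sigma_j-1)\,u(\pm S_j-u)+O(ue_j).$$
By (S.8) and (S.9), $u(\pm S_j-u)=\ell(\pm\widehat U_{\cdot j},\widehat s)-y+O(u)$. Hence
$$|\ell(\pm U_{\cdot j},\widehat s)-\ell(\pm\widehat U_{\cdot j},\widehat s)|\le Ce_j\{u+|\ell(\pm\widehat U_{\cdot j},\widehat s)-y|\}. \tag{S.10}$$

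**Lemma S.5.** *Assume $H_0$, B1, B3 and B4. Let $J$ be nonrandom with $d-|J|\le d^{1-c}$, and put $\widehat M_J=\max_{j\in J,\pm}\ell(\pm U_{\cdot j},\widehat s)$. For every $\epsilon>0$,*
$$P(\widehat M_J\le y-\epsilon)-o(1)\le P(T_n^c\le2y)\le P(\widehat M_J\le y+\epsilon)+o(1).$$

*Proof.* If $|\widehat\delta|\le M/\sqrt n$, then $|\widehat s_i-s_i|\le CI_i$, where $I_i=I(|\varepsilon_i|\le M|Z_i|/\sqrt n)$. Condition B3 and Lemma S.3 therefore give
$$\#\{i:\widehat s_i\ne s_i\}=O_p(\sqrt n),\qquad \sum_iV_i\widehat s_i=O_p(\sqrt n). \tag{S.11}$$
It thus suffices to argue, for each fixed $M$, on the event
$$\Omega_M=\Omega\cap\Big\{|\widehat\delta|\le M/\sqrt n,\ \Big|\sum_iV_i\widehat s_i\Big|\le M\sqrt n\Big\}.$$

Put $\bar e=(nu)^{-1/4}$. Since $u^3/n\to0$, we have $u\bar e\to0$, $n\bar e^2/u\to\infty$ and $1/(u\theta^2)\to\infty$. Call $j$ bad if $j\notin J$, or $e_j>\bar e$, or $H_j>1$. This property depends only on the covariates.

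Let $v$ be one of $\pm U_{\cdot j}$ and $\pm\widehat U_{\cdot j}$. By (S.2), on $\Omega_M$,
$$e^{\ell(v,\widehat s)}\le\prod_i\{1+s_iK'(\theta v_i)+C\theta|v_i|I_i\}.$$
Given covariates in $\Omega$, the right side has expectation at most
$$\exp\Big(C\theta n^{-1/2}\sum_i|v_i||Z_i|\Big)\le e^{Cu}.$$
By Markov's inequality and (S.7), the probability that $\Omega_M$ occurs and $\ell(v,\widehat s)>y$ for some bad $j$ and some such $v$ is at most
$$Cd\,e^{-y+Cu}\big(d^{-c}+e^{-cn\bar e^2}+e^{-c/\theta^2}\big)\to0 .$$
For every other $j$, the right side of (S.10) is $o(1)\{1+|\ell(\pm\widehat U_{\cdot j},\widehat s)-y|\}$, uniformly in $j$. The two inequalities follow. ∎

### S4. Proofs of Theorem 1 and Proposition 1

*Proof of Theorem 1(a).* By Lemmas S.4 and S.5, it suffices to compare $\widehat M_J$ with $M_J$ for a nonrandom set $J$ omitting at most $d^{\kappa+o(1)}$ indices. Passing to subsequences, we distinguish two cases.

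**Case 1: $L\le n^{1/5}$.** Fix $M$. Cover the ball $|\delta|\le M/\sqrt n$ by $O(L^q)$ balls of radius $\eta=1/(L\sqrt n)$, with centers $\delta_k$ in that ball. Let $s_i(\delta)$ be the standardized sign of $\varepsilon_i-Z_i^\top\delta$, and put
$$g_k=\sqrt n\,E\{s(\delta_k)-s\mid Z,X\}.$$
By B3, $|g_k|\le C|Z|$. By (S.4), the set $J=\{j:\max_k|EU_jg_k|\le1/L\}$ omits at most $CL^{q+2}d^\kappa$ indices.

If $|\widehat\delta-\delta_k|\le\eta$, then
$$\Big|\sum_iU_{ij}(\widehat s_i-s_i)\Big|\le\Big|\sum_iU_{ij}\{s_i(\delta_k)-s_i\}\Big|+C\sum_i|U_{ij}|\,I(|\varepsilon_i-Z_i^\top\delta_k|\le\eta|Z_i|).$$
For $j\in J$, both sums on the right have mean $O(\sqrt n/L)$. Their summands have $p$-th absolute moments at most $C^pp!\,n^{-1/2}$ for $p\ge2$. By Bernstein's inequality, they deviate from their means by $O_p(n^{1/4}L^{1/2}+L)$, uniformly in $j$ and $k$.

After multiplication by $\theta$, all these terms vanish. Hence $\widehat M_J-M_J=o_p(1)$ on the event $|\widehat\delta|\le M/\sqrt n$. Applying Lemmas S.4 and S.5 and letting $M\to\infty$ proves the claim.

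**Case 2: $L>n^{1/5}$.** Now every fixed power of $n$ is $d^{o(1)}$.

*Step 1: discretization.* Clip $\varepsilon_i$ to $[-1,1]$ and each coordinate of $Z_i$ to $[-n,n]$. Round the results down to multiples of $n^{-3}$, obtaining $\mathsf c_i=(\widetilde\varepsilon_i,\widetilde Z_i)$. This variable has $N\le n^C$ possible values, called cells, and it determines $s_i$. Given $\mathcal C=(\mathsf c_1,\dots,\mathsf c_n)$, the observations are independent.

Call a cell heavy if its probability is at least $1/(n^2N)$. All observed cells are heavy with probability at least $1-1/n$. Let
$$J=\{j:|E(U_j\mid\mathsf c)|\le1/n\text{ on every heavy cell}\}.$$
Applying (S.4) to cell indicators gives $d-|J|\le n^4N^2\lambda_{\max}(R)\le d^{\kappa+o(1)}$.

*Step 2: the cells nearly determine the residual signs.* Let $\widetilde\Lambda$ be $\Lambda$ computed from the rounded data. Choose a minimizer $\widetilde\delta$ of $\widetilde\Lambda$ over $|\delta|\le n^{-1/3}$ as a function of $\mathcal C$.

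With probability tending to one, $\max_i|Z_i|\le\log n$ and $|\widehat\delta|\le n^{-1/3}$. Clipping then leaves $\Lambda$ unchanged on this ball, and rounding changes it by at most $Cn^{-2}$. Thus $\Lambda(\widetilde\delta)\le\Lambda(\widehat\delta)+Cn^{-2}$, and Lemma S.3(i) gives $|\widetilde\delta-\widehat\delta|\le2t_n$.

Let $\widetilde s_i$ be the standardized sign of $\widetilde\varepsilon_i-\widetilde Z_i^\top\widetilde\delta$. Define the $\mathcal C$-measurable sets
$$\mathcal D=\{i:|\widetilde\varepsilon_i-\widetilde Z_i^\top\widetilde\delta|\le3t_n\log n\},\qquad \mathcal F=\{i\notin\mathcal D:\widetilde s_i\ne s_i\}.$$
With probability tending to one, $\widehat s_i=\widetilde s_i$ for all $i\notin\mathcal D$. By Lemma S.3(ii), also $|\mathcal D|\le n^{1/8}$ with probability tending to one. By (S.11), $|\mathcal F|=O_p(\sqrt n)$.

*Step 3: conditional tails.* Put $B_n=(\log n)^{1/2}$ under B4(i), and $B_n=1$ under B4(ii). In both cases $\sqrt n\,(\theta B_n)^\nu\to0$. We claim that, with probability tending to one, every $U_{ij}$ with $i\in\mathcal D\cup\mathcal F$ has conditional sub-Gaussian norm at most $CB_n$ given $\mathcal C$.

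Under B4(i), this follows from Jensen's inequality, because $E(e^{U_j^2/C_0}\mid\mathsf c)\le C_0n^2N$ on heavy cells. Under B4(ii), note that $|\widetilde\varepsilon_i|\le Cn^{-1/3}\log n$ for these $i$. Their cells are therefore products $I\times\mathcal B$, with an interval $I\subset[-C_0^{-1},C_0^{-1}]$. By B3,
$$E(e^{U_j^2/C_0}\mid\varepsilon\in I,Z\in\mathcal B)\le C_0^2\,E(e^{U_j^2/C_0}\mid Z\in\mathcal B)\le C_0^3 .$$

*Step 4: replacement of the signs.* For $a\in J\times\{+,-\}$ define
$$\xi^{\pm}_{ia}=\begin{cases}\theta U_{ia}\widetilde s_i-K(\theta U_{ia}),&i\notin\mathcal D,\\ \xi_{ia}\pm\theta|U_{ia}|/\sqrt{\tau(1-\tau)},&i\in\mathcal D.\end{cases}$$
Let $\boldsymbol\ell^\pm=\sum_i\xi_i^\pm$ and $\boldsymbol\ell=(\ell_a)$. By Step 2, with probability tending to one,
$$\underline m_b(\boldsymbol\ell^-)\le\widehat M_J\le\overline m_b(\boldsymbol\ell^+). \tag{S.12}$$

Take $F$ as in Lemma S.2. Given $\mathcal C$, replace $\xi_i$ by $\xi_i^\pm$ one row at a time. At each step, expand $F$ about the sum of the other rows, which is conditionally independent of row $i$. Rows outside $\mathcal D\cup\mathcal F$ do not change. A row in $\mathcal D$ changes $E(F\mid\mathcal C)$ by at most $C\theta B_n$, by Lemma S.2 with $p=1$.

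For $i\in\mathcal F$, the definition of $J$ gives $|E(\xi_{ia}^\pm-\xi_{ia}\mid\mathcal C)|\le C\theta/n$. Taking $p=2$ bounds the change by $C\{\theta/n+(\theta B_n)^2\}$. At the median, $\widetilde s_i=-s_i$, so
$$\xi^\pm_{ia}\xi^\pm_{ia'}-\xi_{ia}\xi_{ia'}=2\theta s_i\{U_{ia}K(\theta U_{ia'})+U_{ia'}K(\theta U_{ia})\}.$$
This has conditional mean $O\{(\theta B_n)^3\}$. Taking $p=3$ then bounds the change by $C\{\theta/n+(\theta B_n)^3\}$.

In all cases, with probability tending to one,
$$|E\{F(\boldsymbol\ell^\pm)-F(\boldsymbol\ell)\mid\mathcal C\}|\le Cn^{1/8}\theta B_n+C|\mathcal F|\{\theta/n+(\theta B_n)^\nu\}.$$
The right side is $o_p(1)$, since $\theta B_n=o(n^{-1/6})$ and $\sqrt n(\theta B_n)^\nu\to0$. As $F$ is bounded, $EF(\boldsymbol\ell^\pm)-EF(\boldsymbol\ell)\to0$.

For $b\ge2$, Lemma S.4 gives
$$0\le\overline m_b(\boldsymbol\ell)-M_J\le b^{-1}\log\sum_ae^{2(\ell_a-M_J)}=b^{-1}O_p(1).$$
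Hence also $|\underline m_b(\boldsymbol\ell)-M_J|=b^{-1}O_p(1)$, where the $O_p(1)$ terms do not depend on $b$. Use (S.12) with monotone smooth approximations $\phi$ to the indicator of a half-line. Let $n\to\infty$, then $b\to\infty$, and finally refine $\phi$. This gives $P(\widehat M_J\le y)\to e^{-\lambda(x)}$ for every $x$, and Lemma S.5 completes the proof. ∎

*Proof of Theorem 1(b).* In the stated ranges, B4(i) holds, $L=o(n^{1/2})$ and $n\theta^{\nu+1}\to0$. With probability tending to one, all $U_{ij}^2$ are at most $b_n=C\log(nd)$. Moreover,
$$E\exp\{cU_j^4I(U_j^2\le b_n)/b_n\}\le1+C/b_n,\qquad n/(b_nL)\to\infty .$$
Markov's inequality and a union bound give $\max_j\sum_iU_{ij}^4=O_p(n)$. The representation in Section S3 gives the same bound for $\widehat U_{ij}$. By (S.3) and (S.9),
$$T_n^c=2uT_n^{1/2}-u^2+O_p(n\theta^{\nu+1})=T_n-(T_n^{1/2}-u)^2+o_p(1).$$
Part (a) and the first equality imply $T_n^{1/2}-u=O_p\{(\log L)/u\}$. Thus $T_n-T_n^c=o_p(1)$. ∎

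*Proof of Proposition 1.* By (S.7) and a union bound, $\max_je_j=O_p(\theta)$ and $\max_jH_j=O_p(1+u\theta)$. By (S.8), the last sum in (S.9) is $O_p(u+u^2\theta)=o_p(L)$, uniformly in $j$ and the sign. This sum does not involve $Y$, which proves the expansion. If $T_n\ge(2+\epsilon)L$, then $2uT_n^{1/2}-u^2\ge(2+c)L$, which gives consistency. ∎

### S5. Proof of Theorem 2

In both parts, $\sqrt n\,\theta^\nu=O(1)$, $u=O(n^{1/3})$ and $H_j\le C$. The vector $\widehat s$ is independent of the covariates. It has the law of $(s_1,\dots,s_n)$ conditioned to have $\lceil n\tau\rceil-1$ negative entries, an event of probability at least $c/\sqrt n$. Thus $\sum_i\widehat s_i=O(1)$, and $Ee^{\ell(v,\widehat s)}\le C\sqrt n$ for every fixed $v$.

Take $\bar e=n^{-2/5}$. By (S.7), the probability that a column with $e_j>\bar e$ has $\ell(\pm U_{\cdot j},\widehat s)>y$ or $\ell(\pm\widehat U_{\cdot j},\widehat s)>y$ is at most $Cde^{-y}\sqrt n\,e^{-cn^{1/5}}\to0$. For the other columns, (S.10) applies and $u\bar e\to0$. As in Lemma S.5, we may therefore replace $\widehat U$ by $U=X$ in $\ell$.

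Condition on $\mathcal G=\sigma(A_i,Y_i:i\le n)$. The columns are then independent and identically distributed. Write $\ell_\pm=\ell(\pm X_{\cdot1},\widehat s)$. By (S.2),
$$\Pi_\pm:=E(e^{\ell_\pm}\mid\mathcal G)=\prod_i(1+b_\pm A_i\widehat s_i),\qquad b_\pm=EK'(\pm\theta B_1)\sim\frac{2K^{(\nu+1)}(0)}{\nu!}(\pm\theta)^\nu,$$
because $EB_1=0$ and $EB_1^2=EB_1^3=2$.

Tilt the conditional law by $e^{\ell_\pm}/\Pi_\pm$. The rows remain independent, and the third-moment condition of Lemma S.1 holds. Each row's law depends only on $(A_i,\widehat s_i)$. The counts of these four types differ by $O_p(\sqrt n)$ from $n$ times their probabilities under independent $(A,s)$. Hence the tilted variance of $\ell_\pm$ is $u^2\{1+o_p(1)\}$.

Each row has tilted mean $O(\theta^2)$ and normalizing constant $1+O(\theta^\nu)$. Apply (S.6) to a singleton, for which it requires only $\theta\to0$. The tilted mean of $\ell_\pm$ then equals a nonrandom number $L+O(n\theta^{\nu+1})$, plus a term $O_p(\sqrt n\,\theta^2)=o_p(u)$.

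Every subsequence therefore has a further subsequence along which these means are $y+u\mu_\pm+o_p(u)$, for constants $\mu_\pm$. Applying Lemma S.1 conditionally gives, for fixed $t$,
$$d\,P(\ell_\pm>y-t\mid\mathcal G)=\tfrac12\lambda(x)\,e^{t}\,\Pi_\pm\,e^{-\mu_\pm^2/2}\{1+o_p(1)\}. \tag{S.13}$$
The events for the two signs are disjoint for large $n$, since $\ell_++\ell_-\le0$.

(a) Here $\sqrt n\,\theta^\nu\to0$, so $\mu_\pm=0$ and $\Pi_\pm\to1$ in probability. Taylor expansion and Hoeffding's inequality give, uniformly in $j$,
$$\sum_i\Delta(\pm\theta\widehat U_{ij})=(\pm1)^{\nu+1}\beta+o_p(1),\qquad \beta=\frac{K^{(\nu+1)}(0)\,EX_1^{\nu+1}}{(\nu+1)!}\lim n\theta^{\nu+1}.$$
We have $EX_1^3=1$ and $EX_1^4=3$, and $K^{(4)}(0)=-2$ at the median. Thus $\beta\ne0$ if $\nu=2$, and $\beta<0$ if $\nu=3$.

By (S.9), (S.13) and conditional independence,
$$P(2uT_n^{1/2}-u^2\le2y)\to e^{-\vartheta\lambda(x)},$$
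where $\vartheta=\cosh\beta>1$ if $\nu=2$, and $\vartheta=e^\beta<1$ if $\nu=3$. This implies $T_n^{1/2}-u=o_p(1)$, so $T_n$ has the same limit.

(b) Here $\sqrt n\,b_\pm\to\beta_\pm\ne0$. Since $\sum_i\widehat s_i=O(1)$, we have $n^{-1/2}\sum_iA_i\widehat s_i\Rightarrow\zeta/2$, where $\zeta\sim N(0,1)$. Consequently $\log\Pi_\pm\Rightarrow\beta_\pm\zeta/2-\beta_\pm^2/4$, jointly for the two signs. Along the subsequence, (S.13) gives
$$P(T_n^c\le2y)\to Ee^{-\Theta\lambda(x)},\qquad \Theta=\frac12\sum_\pm\exp\big(\beta_\pm\zeta/2-\beta_\pm^2/4-\mu_\pm^2/2\big).$$
The variable $\Theta$ is positive and nondegenerate, with finite mean.

If this limit were of Gumbel type, then $Ee^{-\Theta\lambda}=\exp(-a\lambda^b)$ for all $\lambda>0$ and some $a,b>0$. Letting $\lambda\downarrow0$ forces $b=1$ and $a=E\Theta$, which contradicts the strict Jensen inequality. By the convergence of types theorem, no deterministic centering and scaling of $T_n^c$ gives a Gumbel limit. ∎
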